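# The Cost of Finding Basis Functions for Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate linear program (ALP) for a discounted Markov decision process (MDP) is only as good as its basis functions. Pakiman, Nadarajah, Soheili, and Lin replace hand-designed bases by random Fourier bases and ask whether the choice of new bases can be guided inexpensively. We determine the worst-case cost of such guidance. Suppose that the model is fully known, that the uniform distribution covers every policy up to a constant, and that the value function is within average error $\zeta$ of a cosine mixture of polynomial weight. Given the right cosines, an ALP finds a near-optimal policy in polynomial time. Without them, the time required is $\exp(\tilde\Theta(H/\log(1/\zeta)))$, where $H$ is the effective horizon and $2^{-\sqrt H}\le\zeta\le H^{-11}$. The upper bound is unconditional and polynomial in the state dimension. It comes from a basis generation step that is nonexpansive in a high-order norm. The lower bound holds for every algorithm under cryptographic assumptions, and it applies both to policies and to bounds on the optimal cost. At inverse-polynomial $\zeta$, finding a basis can therefore be nearly as expensive as exhaustive lookahead.

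## 1. Introduction

Many sequential decision problems lead to MDPs that are easy to write down and much too large to solve. Approximate linear programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) restricts the linear program of such an MDP to the span of a few basis functions. Its solution is a value function approximation (VFA), which yields a policy and a bound on the optimal cost. The user must supply the basis.

Pakiman et al. (2025) reduce this burden by drawing cosines at random, following Rahimi and Recht (2008). Their error bound depends on how well the sampling density matches the spectrum of the value function $V^*$, and in high dimension the mismatch can be exponential (Barron 1993). The first open direction in their paper is therefore to guide the sampling with earlier VFAs. They also identify the obstacle. Adaptive samplers in machine learning query the target function, and no cheap substitute for queries to $V^*$ is known.

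We study this question with the other difficulties of ALP removed. Costs and transitions are given by an explicit program. The uniform distribution covers the states visited by all policies, so neither constraint sampling nor the state-relevance distribution causes trouble. A small Fourier basis approximates $V^*$ well. Only its frequencies are missing.

Table 1 summarizes the answer. In the worst case, no cheap substitute for queries to $V^*$ exists. Guidance does pay when the Fourier approximation is very accurate, and we identify the exchange rate between accuracy and time.

**Table 1.** Time to find a near-optimal policy, with constant coverage and other parameters polynomial in $H$. Tildes hide powers of $\log H$. Lower bounds use Assumption 3.

| Basis | Average approximation error $\zeta$ | Time |
|---|---|---|
| Given | $\zeta\le H^{-3}$ | $\mathrm{poly}(H)$ |
| To be found | $\zeta=H^{-11}$ | $\exp(\tilde\Theta(H))$ |
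| To be found | $2^{-\sqrt H}\le\zeta\le H^{-11}$ | $\exp(\tilde\Theta(H/\log(1/\zeta)))$ |
| To be found | $0\le\zeta\le2^{-\sqrt H}$ | $\exp(\tilde O(\sqrt H))$ |

### 1.1 Novelty and Contributions

Klabjan and Adelman (2007) generate bases by solving nonlinear programs, Bhat et al. (2012) use a fixed kernel, and Fathi and Lee (2026) append Bellman updates of the current VFA. Li et al. (2026) adapt the state-relevance weights for a fixed basis. These papers do not determine the cost of finding a good basis in high dimension. For our class, the best earlier guarantee that we know with polynomial dependence on dimension is sparse sampling (Kearns et al. 2002), which takes time $\exp(\tilde O(H))$. The simulator guarantee of Huang et al. (2021) for two-layer networks under realizability alone is exponential in the width.

Earlier hardness results have other sources. Allender et al. (2002) give succinct MDPs whose value functions have no succinct approximation. Kane et al. (2022) prove hardness with a known basis and no coverage. Golowich et al. (2024) and Rohatgi and Foster (2025) separate exploration from regression in unknown environments. In our instances a good basis exists, coverage holds, and the algorithm can read the model. This is the usual setting of ALP, and lower bounds against black-box simulators do not apply to it.

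Our algorithm draws on nonexpansive fitting (Gordon 1995), $L_p$ error propagation (Munos and Szepesvári 2008), and omniprediction and low-degree multicalibration (Gopalan et al. 2022a,b). Its search routine combines the prefix search of Kushilevitz and Mansour (1993) with sequential low-rank truncation (Oseledets 2011, Bakshi et al. 2025). We claim no novelty for that routine. Our instances exploit a mismatch between true and aggregated dynamics, a theme of Jia et al. (2024). The hardness proof uses hidden triggers (Sahai and Waters 2014) and obfuscation of randomized circuits (Canetti et al. 2015). Bitansky et al. (2015) used obfuscation in a similar spirit to prove hardness of Nash equilibria.

### 1.2 Organization of Paper

In §2, we state the setting and show that a given basis is easy to use. We give the algorithm in §3 and the lower bound in §4. Extensions are in §5 and conclusions in §6. Proofs appear in the electronic companion.

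## 2. Approximate Linear Programs with a Given Basis

We introduce the assumptions in §2.1 and analyze a sampled ALP in §2.2.

### 2.1 Background

The state space is $\mathcal S=\{0,1\}^d$. There are $A$ actions, costs satisfy $|c(s,a)|\le1$, and the discount factor is $\gamma=1-1/H$. A *model* is a Boolean circuit of size $D\ge d$ that computes $c(s,a)$ and the next state $\Phi(s,a,\omega)$, where $\omega$ is a uniform bit string. Write
$$P_aV(s)=\mathbb E_\omega V(\Phi(s,a,\omega)),\qquad TV=\min_a\{c(\cdot,a)+\gamma P_aV\}.$$
The value function $V^*$ is the fixed point of $T$.

Let $\psi$ be uniform on $\mathcal S$. It serves as the initial, state-relevance, and constraint-sampling distribution. Expectations over states, inner products, and norms $\|\cdot\|_p$ refer to $\psi$.

A *planner* is a randomized algorithm that reads the model and then selects actions. Its time bounds both its preprocessing and each decision. It is *$\varepsilon$-optimal* if its expected discounted cost is at most $\mathbb EV^*+\varepsilon$. The *greedy policy* of $V$ minimizes $c(s,a)+\gamma P_aV(s)$, with $P_aV(s)$ replaced by a fresh sample average. Upper bounds count arithmetic operations and treat linear programs and symmetric eigenproblems as polynomial-time primitives. Lower bounds count bit operations.

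**Assumption 1 (Coverage).** *There is $C\ge2$ such that every policy started from $\psi$, including randomized and history-dependent ones, satisfies $\Pr(s_t=s)\le C\psi(s)$ for all $s$ and $t$.*

Let $\mathcal F(B)$ contain the functions $s\mapsto\int\cos(\theta_0+\theta^\top s)\,\mathrm d\varsigma(\theta_0,\theta)$, where $\varsigma$ is a signed measure of total variation at most $B$. No sampling density enters this definition.

**Assumption 2 (Approximation).** *There are $B\ge H$ and $f\in\mathcal F(B)$ with $\|V^*-f\|_1\le\zeta$.*

Algorithms know $B$, $C$, and $\zeta$, but not $f$.

### 2.2 A Penalized Approximate Linear Program

Given bases $\varphi_1,\dots,\varphi_N:\mathcal S\to[-1,1]$, let $V(\beta)=\sum_i\beta_i\varphi_i$. As in the smoothed ALP of Desai et al. (2012), we penalize violated constraints:
$$\max_{\|\beta\|_1\le B}\ \mathcal J(V(\beta)),\qquad \mathcal J(V)=\mathbb EV-2CH\sum_a\mathbb E\big(V-c(\cdot,a)-\gamma P_aV\big)_+ .\tag{1}$$
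Sampling $K$ states, and $K$ transitions per sampled state and action, turns (1) into a finite linear program.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) Under Assumption 2, for every $N$ there are $N$ cosines and weights $\|\beta\|_1\le B$ with $\|V^*-V(\beta)\|_1\le\zeta+B/\sqrt N$.*

*(ii) Suppose the given bases admit weights with $\|\beta\|_1\le B$ and $\|V^*-V(\beta)\|_1\le\eta$. For some $K=\mathrm{poly}(N,A,B,C,H,1/\eta)$, the greedy policy from the sampled version of (1) is $14AC^3H^2\eta$-optimal.*

This proposition uses standard arguments. It shows that, for small $\zeta$, any superpolynomial difficulty must lie in finding the basis.

## 3. Guided Basis Generation

We describe the algorithm in §3.1 and state its guarantee in §3.2.

### 3.1 Calibrated Lookahead

The natural substitute for a query to $V^*$ is a $k$-step lookahead from the current VFA. Under Assumption 1, this multiplies the $L_p$ error by at most $\gamma^kC^{1/p}$, which is below one once $kp>H\ln C$. A higher norm thus permits a shorter lookahead.

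Lookaheads cannot be nested indefinitely, because their costs multiply. Each must be replaced by a function that is cheap to evaluate. Ordinary projection in $L_p$ can enlarge the error by a constant factor, which would undo the contraction. We instead generate bases until the residual is nearly uncorrelated with every cosine times every low power of the fit.

Below, costs are divided by $B$, and $\mathrm{clip}$ truncates to $[-1,1]$.

> **Algorithm 1: Calibrated Lookahead**
>
> **Receive:** the model, an even integer $p$, and a tolerance $\delta$.
>
> **Initialize:** $k=\lceil 2H\ln C/p\rceil$, $Q=\lceil2H\ln(1/\delta)\rceil$, $\eta=(\delta/2)^p/3$, and $V_0=0$.
>
> **For** $t=0,\dots,Q-1$:
>
> (i) Let $g$ be the mean of a sampled $k$-step lookahead from $V_t$, and set $V=0$.
>
> (ii) For $i=0,\dots,p-1$, apply the search of Lemma EC.2 to $(g-V)V^i$. If it returns $u$ with $\|u\|_2\ge4\eta$, set $V\leftarrow\mathrm{clip}(V+V^iu)$ and restart step (ii).
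>
> (iii) Set $V_{t+1}=V$.
>
> **Return:** $BV_Q$.

### 3.2 Theory

The next result explains why step (ii) preserves the contraction.

**Proposition 2.** *Let $g:\mathcal S\to[-1,1]$ be available through independent unbiased queries with values in $[-1,1]$. Step (ii), started from $V=0$, takes $\mathrm{poly}(d,(2/\delta)^p,\log(1/\delta'))$ operations and queries. With probability at least $1-\delta'$, its output satisfies*
$$\|V-f\|_p\le\|g-f\|_p+\delta\qquad\text{for all }f\in\mathcal F(1).$$
*The output can be evaluated within the same time bound without querying $g$.*

The coefficient of $\|g-f\|_p$ is exactly one. With $p=2$, the proposition also shows that queries to $V^*$ would make basis generation a polynomial-time task.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1]$ and $\delta=\varepsilon/(80BCH^2)$. For every even $p\ge2$ with $\zeta\le\delta^p$, the greedy policy from Algorithm 1 is $\varepsilon$-optimal, and the planner takes time*
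$$\mathrm{poly}(D)\cdot(A/\delta)^{O(p+H\ln C/p)}.$$
*In the same time, $\mathbb EV^*$ can be estimated within $\varepsilon$ with probability at least $2/3$.*

Suppose $C$ is constant and $A,B,D,1/\varepsilon$ are polynomial in $H$. Taking $p$ near $\min\{\sqrt H,\log(1/\zeta)/\log(1/\delta)\}$ gives time
$$\exp\Big(O\Big(\sqrt H\log H+\frac{H\log^2H}{\log(1/\zeta)}\Big)\Big).\tag{2}$$
The algorithm only simulates the model forward. We show next that reading the model cannot improve much on this in the worst case.

## 4. Limits of Guidance

We state the lower bound in §4.1 and build its instances in §4.2.

### 4.1 Lower Bound

Under coverage, a good VFA is a short witness that can be checked by sampling its Bellman residual. NP-hardness is therefore not to be expected, and we use cryptographic assumptions. Call two distributions *$\tau$-indistinguishable* if no circuit of size $\tau$ distinguishes them with advantage above $1/\tau$.

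**Assumption 3.** *For some $\alpha\in(0,1)$ and all large $n$, the following hold.*

*(i) (Indistinguishability obfuscation.) A polynomial-time randomized compiler $\mathrm{iO}$ preserves the function of each circuit of size at most $n$. Its outputs on two circuits of equal size and function are $2^{n^\alpha}$-indistinguishable.*

*(ii) (Learning with errors.) Let $q=2^{\lceil n^\alpha\rceil}$. For some efficiently samplable error law on the integers in $[-n,n]$ and every $N=\mathrm{poly}(n)$, the pair $(\mathbf A,\mathbf s^\top\mathbf A+\mathbf e^\top)$ is $2^{n^\alpha}$-indistinguishable from uniform. Here $\mathbf A\in\mathbb Z_q^{n\times N}$ and $\mathbf s\in\mathbb Z_q^n$ are uniform, and $\mathbf e$ has independent entries from the error law.*

*(iii) (Pseudorandom generator.) Some injective polynomial-time map $\mathsf{PRG}:\{0,1\}^n\to\{0,1\}^{2n}$ sends a uniform input to an output that is $2^{\alpha n}$-indistinguishable from uniform.*

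Parts (i) and (ii) are the usual subexponential versions of these assumptions; see Jain et al. (2021) and Regev (2009).

**Theorem 2.** *Under Assumption 3, there is $c_0>0$ with the following property. For all large integers $H$ and all $\zeta\in[2^{-\sqrt H},1/H]$, there is a family of two-action models of size $\mathrm{poly}(H)$ that satisfy Assumptions 1 and 2 with $C=100$ and $B=H^3$. No algorithm with time $2^{c_0H/\log(1/\zeta)}$ does either of the following on every model in the family:*

*(i) act as a $(1/25)$-optimal planner;*

*(ii) estimate the optimal cost within $1/25$ with probability at least $2/3$.*

For $2^{-\sqrt H}\le\zeta\le H^{-11}$, Theorem 1 applies to this family, and the two exponents differ by a factor $O(\log^2H)$. Part (ii) also rules out computing tight lower bounds on the optimal cost, which is the second purpose of ALP.

**Corollary 1.** *Suppose Assumption 3 holds, and take $\zeta=H^{-4}$. Each model in Theorem 2 has a basis of $\mathrm{poly}(H)$ cosines that approximates $V^*$ with average error at most $H^{-3}$. However, for some $c_1>0$ and $\tau=2^{c_1H/\log H}$, no algorithm with time $\tau$ finds a basis of this accuracy on every model with probability at least $1/2$. This holds even if the bases may be arbitrary $[-1,1]$-valued circuits, with weights $\|\beta\|_1\le\tau$.*

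The corollary covers every rule for guiding the bases, whether it uses past VFAs, dual solutions, simulated policies, or the text of the model.

### 4.2 Hard Instances

Time is divided into blocks of $L$ stages. Each block ends with a charge or a rebate, according to a *tag* $z\in\{+1,-1\}$. A rebate survives only if the right action is taken at each step. A persistent hidden number $b$ determines how often future blocks offer a rebate. We calibrate the costs so that the value is proportional to $b+z$.

The state stores the *level* $w=b+z$ in a form that cosines can read, and it stores $z$ in a pseudorandom form. Under $\psi$, the level and the tag are independent, so short lookaheads reveal nothing about the level. Long simulations do not help, because a policy that cannot read the state loses almost every rebate.

**Parameters.** Let $m$ be the least power of two that is at least $8\ln(300H/\zeta)$. Let $L$ be the largest power of two that is at most $H/(4m)$. There are $M=2m^2L$ stages $h=0,\dots,M-1$, visited cyclically and grouped into blocks $j=0,\dots,2m^2-1$. Set
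$$\kappa_j=\begin{cases}\gamma^{-L}-1,&j<m^2-1,\\ 1/m,&j\ge m^2-1,\end{cases}\qquad \bar\lambda_0=\frac1{2m},\qquad \bar\lambda_{j+1}=\frac{\bar\lambda_j}{\gamma^L(1+\kappa_j)}.$$
If stage $h$ lies $i$ steps before the last stage of block $j$, let $\lambda_h=\gamma^i\bar\lambda_j$.

**States.** A state is a bit string $(h,y,u)$. Under a key for stage $h$, the register $y$ decrypts to $m$ signs, whose sum is the level $w$. A pseudorandom function for stage $h$ assigns to $u$ a *label* $(z,r)\in\{\pm1\}\times\{0,1\}$, where $r$ is the right action. Let $b=w-z$. The state is *regular* if $|b|<m/2$. Put $\bar b=b$ at regular states and $\bar b=1$ elsewhere.

**Transitions.** Fix a bias $\mu\in\{0,1/2\}$.

1. Before the last stage of a block, the cost is zero. The next tag is $z'=-1$ if $z=-1$ and $a=r$, and $z'=+1$ otherwise.
2. At the last stage $h<M-1$ of block $j$, the cost is $\lambda_hz$. The next tag is random with mean $\mu+\kappa_j\bar b$.
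3. At stage $M-1$, the cost is $\lambda_hz$, and both registers are reset uniformly.

In cases 1 and 2, $y'$ encrypts a uniform sign vector with sum $\bar b+z'$. The register $u'$ is sampled with label $(z',r')$, where $r'$ is a fresh bit.

Let $\mathcal M_\mu$ be the random model obtained by obfuscating this program; details are in §EC.3. The model $\mathcal M_\varnothing$ is built in the same way, except that case 2 always sets $z'=+1$ and every $y'$ is uniform.

**Proposition 3.** *There is a number $\bar g\ge3/16-o(1)$ such that, with probability $1-o(1/H)$:*

*(i) $\mathcal M_\mu$ satisfies Assumptions 1 and 2 with $C=100$ and $B=H^3$, and its optimal cost is $\mu\bar g+o(1)$;*

*(ii) the optimal cost of $\mathcal M_\varnothing$ is at least $\bar g-o(1)$.*

**Proposition 4.** *Under Assumption 3, the circuits describing $\mathcal M_\mu$ and $\mathcal M_\varnothing$ are $2^{\alpha L/2}$-indistinguishable.*

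The exchange rate in Theorem 2 comes from two constraints. Irregular states have mass $e^{-\Omega(m)}$, so $m$ is of order $\log(1/\zeta)$. About $m$ blocks must fit within the horizon, so $L$ is of order $H/m$.

## 5. Extensions

The binary state space includes dyadic grids on boxes, since a cosine of the grid coordinates is a cosine of their bits. Theorem 1 also covers ReLU bases. The Fourier series of the triangle wave represents both $|t|$ and $t$ on $[-R,R]$ with total weight $R$. Hence a ReLU whose argument is bounded by $R$ belongs to $\mathcal F(R)$.

The norm used to measure approximation matters. The proof of Theorem 1 needs only $\|V^*-f\|_p\le2B\delta$. If $\|V^*-f\|_\infty\le\varepsilon/(40CH^2)$, every even $p$ is allowed, and the time in the regime of (2) is $\exp(O(\sqrt H\log H))$. Inverse-polynomial uniform error thus permits a subexponential algorithm, whereas inverse-polynomial average error can force time $\exp(\Omega(H/\log H))$.

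The exponential strength of Assumption 3(iii) is needed only for the sharp exponent. With a $2^{n^\alpha}$-secure generator, the same proof gives the bound $\exp(\Omega((H/\log(1/\zeta))^\alpha))$.

## 6. Conclusions

A known MDP can have a small Fourier basis that makes its ALP easy, while finding any comparable basis takes nearly exponential time in the horizon. For $2^{-\sqrt H}\le\zeta\le H^{-11}$, calibrated lookahead attains the optimal worst-case exponent up to logarithmic factors. Polynomial guarantees for guided sampling must therefore use more than coverage and the existence of a good basis.

The lower bound is conditional, and its instances are artificial, so it does not predict failure on inventory or option models. Two questions remain open. The first is whether a matching lower bound holds for $\zeta<2^{-\sqrt H}$, and in particular for $\zeta=0$. The second is whether obfuscation can be removed from the assumptions.

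---

# Electronic Companion

## EC.1 Proofs of Statements in §2

Write $\bar Pe=\max_aP_ae$.

**Lemma EC.1.** *Under Assumption 1, the following hold.*

*(i) $\|\bar P^ke\|_p\le C^{1/p}\|e\|_p$ for all $e\ge0$, $k\ge0$, and $p\ge1$.*

*(ii) $\|V-V^*\|_1\le CH\|TV-V\|_1$.*

*(iii) If $|V|\le B$, its greedy policy with $K$ samples per action has loss at most $2CH\|V-V^*\|_1+2HAB/\sqrt K$.*

*Proof.* (i) Jensen's inequality gives $(\bar P^ke)^p\le\bar P^k(e^p)$. The right side is the expectation of $e^p(s_k)$ under some Markov policy, so Assumption 1 applies.

(ii) Let $e=|V-V^*|$. Then $e\le|TV-V|+\gamma P_\pi e$, where $\pi$ attains the maximum in $\bar Pe$. Iterate and apply Assumption 1.

(iii) Let $Q^*_a=c(\cdot,a)+\gamma P_aV^*$, and let $\hat Q_a$ be the sampled greedy objective. The chosen action satisfies $Q^*_a(s)-V^*(s)\le2\max_{a'}|\hat Q_{a'}-Q^*_{a'}|$. The mean of the right side is at most $2\bar Pe(s)+2AB/\sqrt K$. The loss is the expected discounted sum of the left sides. Extending the policy by one maximizing step shows $\mathbb E\bar Pe(s_t)\le C\|e\|_1$. ∎

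**Proof of Proposition 1.** (i) Draw $N$ cosines from the normalized measure $|\varsigma|$ and average them with the appropriate signs and scale. The mean squared distance to $f$ is at most $B^2/N$.

(ii) Let $\upsilon=\sum_a(V-c(\cdot,a)-\gamma P_aV)_+$. For an optimal policy $\pi^*$,
$$(V-V^*)_+\le\upsilon+\gamma P_{\pi^*}(V-V^*)_+ .$$
Hence $\mathbb E(V-V^*)_+\le CH\,\mathbb E\upsilon$. Also $\upsilon\le\sum_a(|V-V^*|+P_a|V-V^*|)$ and $\mathcal J(V^*)=\mathbb EV^*$. Using $|t|=-t+2t_+$, we obtain
$$\|V-V^*\|_1\le\mathcal J(V^*)-\mathcal J(V)\le5AC^2H\|V-V^*\|_1.$$

For fixed $\beta$, the sampled objective averages $K$ independent terms of size $O(ACHB)$ and has bias $O(ACHB/\sqrt K)$. Both objectives are $O(ACH)$-Lipschitz in $\beta$ for the $\ell_1$ norm. Hoeffding's inequality on a net of the $\ell_1$ ball makes them uniformly $\eta/2$-close for polynomial $K$, except with probability $\eta/(2H)$. The solution then has error at most $6AC^2H\eta$. Lemma EC.1(iii) finishes the proof, since no policy has loss above $2H$. ∎

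## EC.2 Proofs of Statements in §3

**Lemma EC.2 (Search).** *Let $G:\mathcal S\to[-2,2]$ be available through independent unbiased queries with values in $[-2,2]$. In time $\mathrm{poly}(d,1/\eta,\log(1/\delta'))$, one can compute a function $u$ and its norm such that, with probability at least $1-\delta'$,*
$$\langle G,u\rangle\ge\|u\|_2^2-\eta\|u\|_2,\qquad \sup_{\theta\in\mathbb R^d}\big|\mathbb E[G(s)e^{\mathrm i\theta^\top s}]\big|\le\|u\|_2+2\eta.$$
*The function $u$ can be evaluated in time $\mathrm{poly}(d,1/\eta)$ without queries.*

*Proof.* Set $\tau=\eta^2/(3d^2)$. We build spaces $U_j$ of real functions of the first $j$ bits, with orthonormal bases. The space $U_0$ consists of the constants. Let $\Pi_j$ be the orthogonal projection onto the tensor product of $U_j$ with all functions of the remaining bits. Thus $\Pi_0$ is the identity.

Given $U_{j-1}$, multiply each basis function by $1$ and by $(-1)^{s_j}$. This gives an orthonormal basis of a space $W_j$. For basis functions $e,e'$ of $W_j$, define
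$$\Gamma_{e,e'}=\mathbb E\big[e(X)G(X,Z)G(X',Z)e'(X')\big],$$
where $X,X'$ are uniform $j$-bit prefixes and $Z$ is a uniform suffix, all independent. For $v\in W_j$, the associated quadratic form equals $\mathbb E_Z|\langle G(\cdot,Z),v\rangle|^2$. So $\Gamma$ is positive semidefinite, and its trace is at most $4$ by Bessel's inequality.

Two queries give an unbiased estimate of an entry with second moment at most $16$. Using medians of means, compute a symmetric $\hat\Gamma$ within $\tau$ of $\Gamma$ in operator norm. Let $U_j$ be the span of its eigenvectors with eigenvalue at least $2\tau$. Then $\dim U_j\le4/\tau$. On unit vectors of $W_j\ominus U_j$, real or complex, the quadratic form of $\Gamma$ is at most $3\tau$.

Write $e^{\mathrm i\theta^\top s}=\chi_1(X)\chi_2(Z)$, where both factors have modulus one. Let $v$ be the projection of $\chi_1$ onto $W_j\ominus U_j$. Then
$$\big|\mathbb E[e^{\mathrm i\theta^\top s}(\Pi_{j-1}-\Pi_j)G]\big|\le\mathbb E_Z|\langle G(\cdot,Z),v\rangle|\le\sqrt{3\tau}=\eta/d.$$
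Summing over $j$ gives $|\mathbb E[Ge^{\mathrm i\theta^\top s}]|\le\|\Pi_dG\|_2+\eta$.

Finally, estimate the coefficients of $G$ in the basis of $U_d$ to obtain $u\in U_d$ with $\|u-\Pi_dG\|_2\le\eta$. Both claims follow, because $\langle G,u\rangle=\langle\Pi_dG,u\rangle$. Evaluating $u$ takes $d$ matrix–vector products. ∎

**Proof of Proposition 2.** Divide the failure probability among the searches and suppose all succeed. Consider an update with $G=(g-V)V^i$ and $\|u\|_2\ge4\eta$. Since $|V|\le1$ and clipping cannot increase the distance to $g$, the quantity $\|g-V\|_2^2$ falls by at least
$$2\langle G,u\rangle-\|u\|_2^2\ge\|u\|_2^2-2\eta\|u\|_2\ge8\eta^2.$$
There are therefore at most $1/(8\eta^2)$ updates. The output is evaluated by replaying them in order.

At termination, $|\mathbb E[(g-V)V^ie^{\mathrm i\theta^\top s}]|\le6\eta$ for all $\theta$ and all $i<p$. Every power of $f\in\mathcal F(1)$ is a mixture of complex exponentials of total weight at most one. The binomial theorem gives
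$$\big|\mathbb E[(g-V)(V-f)^{p-1}]\big|\le2^{p-1}\cdot6\eta=\delta^p.$$
Since $p$ is even, Hölder's inequality yields
$$\|V-f\|_p^p\le\mathbb E[(g-f)(V-f)^{p-1}]+\delta^p\le\|g-f\|_p\|V-f\|_p^{p-1}+\delta^p.$$
If $\|V-f\|_p\le\delta$, we are done. Otherwise divide by $\|V-f\|_p^{p-1}$. ∎

**Proof of Theorem 1.** After division by $B$, we have $|V^*|\le1$, $f\in\mathcal F(1)$, and $\|V^*-f\|_p\le2\zeta^{1/p}\le2\delta$.

Let $K=\lceil(kA/\delta)^2\rceil$. The sampled lookahead is defined by $\hat g_0=V_t$ and
$$\hat g_j(s)=\mathrm{clip}\min_a\Big\{c(s,a)+\frac\gamma K\sum_{l=1}^K\hat g_{j-1}(\Phi(s,a,\omega_{a,l}))\Big\},$$
with independent randomness in all calls. Let $g_j=\mathbb E\hat g_j$ and $g=g_k$. Each sample average has mean $P_ag_{j-1}(s)$ and variance at most $1/K$. Hence
$$|g_j-V^*|\le\gamma\bar P|g_{j-1}-V^*|+A/\sqrt K.$$
Write $e_t=\|V_t-V^*\|_p$. By Lemma EC.1(i) and the choice of $k$,
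$$\|g-V^*\|_p\le\gamma^kC^{1/p}e_t+\delta\le e^{-1/(2H)}e_t+\delta.$$
Proposition 2 and two triangle inequalities give $e_{t+1}\le e^{-1/(2H)}e_t+6\delta$. Since $e_0\le1$ and $1/(1-e^{-1/(2H)})\le3H$, we get $e_Q\le19H\delta$.

In the original units, Lemma EC.1(iii) bounds the loss by $40BCH^2\delta=\varepsilon/2$. A total failure probability of $\varepsilon/(4H)$ adds at most $\varepsilon/2$. Averaging $BV_Q$ over sampled states estimates the optimal cost.

One query to $g$ costs $O((AK)^k)$ evaluations of the model and of $V_t$. By Proposition 2, the cost of evaluating $V_t$ does not grow with $t$. As $k\le1/\delta$, the time bound follows. ∎

## EC.3 Proofs of Statements in §4

We collect the cryptographic tools in §EC.3.1, verify the instances in §EC.3.2, and prove indistinguishability in §EC.3.3.

### EC.3.1 Tools

All lengths and circuit sizes below are polynomial in $H$. We write $X\approx Y$ for $2^H$-indistinguishability. By increasing its parameter polynomially, any subexponentially secure primitive can be made $2^{P(H)}$-secure for a prescribed polynomial $P$. We choose each primitive with enough margin for the reductions that use it.

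Assumption 3 gives subexponentially secure *puncturable pseudorandom functions* $F_K$ (see Sahai and Waters 2014). For any point $x$, there is a punctured key that evaluates $F_K$ away from $x$. Given that key, $F_K(x)$ is indistinguishable from uniform. We take these functions to be secure even against circuits that read their entire table.

For a randomized circuit $R$, let $\mathcal O(R)$ be the obfuscation of $x\mapsto R(x;F_K(x))$, with a fresh key $K$ and suitable padding.

**Fact EC.1** (Canetti et al. 2015). *Given polynomial bounds on circuit size and input length $\ell$, the parameters of $\mathcal O$ can be chosen polynomial so that the following holds. If $R_0(x)$ and $R_1(x)$ are $2^{\ell+3H}$-indistinguishable for every input $x$, then $\mathcal O(R_0)$ and $\mathcal O(R_1)$ are $2^{2H}$-indistinguishable, even given $R_0$ and $R_1$.*

The proof changes one input at a time, puncturing $K$ there and hardwiring the output.

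Fix $n=\lceil(4H)^{1/\alpha}\rceil$ and $q$ as in Assumption 3(ii), so that $\log_2q=\Theta(H)$. The next lemma is a variant of the encryption schemes of Regev (2009) and Peikert et al. (2008).

**Lemma EC.3 (Encryption).** *Let $k,\ell,R$ be polynomially bounded. There is a randomized map $\mathsf{Enc}$ that takes a public key and a $k$-bit message, and either fails or returns a pair $(x,t)$. Here $x$ has $(n+k)\log_2q$ bits and $t$ has $\ell$ bits. Public keys are real or lossy, and the two kinds are $2^{2H}$-indistinguishable. Except with probability $2^{-2H}$ over the key, the following hold.*

*(i) With a lossy key, the output for every message is within total variation $2^{-R}$ of uniform.*

*(ii) With a real key, the secret key computes functions $\mathsf{Dec}$ and $\mathsf{Seed}$ such that every returned pair has $\mathsf{Dec}(x)$ equal to the message and $\mathsf{Seed}(x)=t$.*

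*(iii) Each bit of $\mathsf{Dec}(x)$ is the top bit, modulo $q$, of an integer linear form in the bits of $x$. If $x$ is uniform, so is $\mathsf{Dec}(x)$.*

*(iv) If $\ell=0$, encryption with a real key never fails, and its output has density at most $4\cdot2^k$ relative to uniform.*

*Proof.* A real key is the matrix $\bar{\mathbf A}$ obtained by stacking $\mathbf A\in\mathbb Z_q^{n\times N}$ and $k+\ell$ rows $\mathbf s_i^\top\mathbf A+\mathbf e_i^\top$, with independent secrets. A lossy key is a uniform matrix of the same shape. Replacing one row at a time proves indistinguishability.

Let $\Delta=Nn$ and $I=\{\Delta,\dots,q/2-\Delta-1\}$. Call a residue *safe* if it lies in $I$ modulo $q/2$. To encrypt, draw $\mathbf r\in\{0,1\}^N$ until the last $\ell$ entries of $\bar{\mathbf A}\mathbf r$ are safe, and fail after $R+2$ attempts. The top bits of these entries form $t$. To each of the middle $k$ entries, add $q/2$ times the message bit and an independent uniform element of $I$. The first $n+k$ entries form $x$.

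Let $\mathbf a$ be the first $n$ entries of $x$. Every later entry of $\bar{\mathbf A}\mathbf r$ is within $\Delta$ of the corresponding $\mathbf s_i^\top\mathbf a$. So $\mathsf{Dec}$ subtracts $\mathbf s_i^\top\mathbf a$ and reads top bits, while $\mathsf{Seed}$ reads the top bits of $\mathbf s_i^\top\mathbf a$. This proves (ii) and (iii).

Take $N=(n+k+\ell)\log_2q+10R'$, where $R'=R+n\log_2q+H$. Multiplication by a uniform matrix is a universal hash on $\{0,1\}^N$. By the leftover hash lemma and Markov's inequality, its output is within $2^{-2R'}$ of uniform for all but a $2^{-3R'}$ fraction of matrices. Safe residues have density $1-4\Delta/q$ and are split evenly by their top bit. This gives (i).

Applied to $\mathbf A$, the same bound gives $\Pr(\mathbf A\mathbf r=\mathbf a)\le2q^{-n}$. Together with $|I|^{-k}\le2(q/2)^{-k}$, it gives (iv). ∎

### EC.3.2 The Instances

All stages have independent keys. The register $y$ uses Lemma EC.3 with a real key, $k=m$, and $\ell=0$.

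Write $u=(x,\xi)$, where $x$ has $n_1=(n+L+2)\log_2q$ bits and $\xi$ has $n_2=20(n_1+H)$ bits. This fixes $d$. For a stage key $K$, let $K_x$ be an initial portion of $F_K(x)$. The label of $u$ is $F'_{K_x}(\xi)$, where $F'$ is a puncturable function with four values.

The routine $\mathsf{Sample}(\sigma)$ draws a uniform $x$ and a uniform list $t$ of $10(d+H)$ candidates for $\xi$. It returns $x$ with the first candidate whose label is $\sigma$, or with the last candidate if none qualifies.

With probability at least $1-2^{-H}$, the labels are *balanced*: for every stage and every $x$, each label has frequency within $2^{-n_2/4}$ of $1/4$. This holds for random functions by Hoeffding's inequality, and hence for ours by pseudorandomness. In that case, $\mathsf{Sample}$ misses its label with probability at most $2^{-3(d+H)}$.

Round costs and probabilities in §4.2 to $3(d+H)$ bits. Regard the resulting randomized program as having input $(s,a,\omega)$, where it ignores $\omega\in\{0,1\}^{10(d+H)}$. The model is $\mathcal O$ of this program, padded to the size of all programs in §EC.3.3. Its coins are thus a pseudorandom function of $(s,a,\omega)$. We use $R=20(d+H)$ in Lemma EC.3 throughout. These choices are not circular, because the length of $x$ in that lemma does not depend on $\ell$ or $R$.

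Call the kernel *ideal* when probabilities are exact and $\mathsf{Sample}$ never stops early. If the coins were a random function of $(s,a,\omega)$, Hoeffding's inequality would place all transition probabilities within $2^{-2d-3H}$ of those of the program. Pseudorandomness transfers this property to the model. So, with probability $1-o(1/H)$, every transition law of the model is within total variation $2^{-d-2H}$ of the ideal one.

**Proof of Proposition 3.** Since $\gamma^L\ge1-1/(4m)$, we have $0\le\kappa_j\le1/m$, so the tag probabilities are valid. Also $\gamma^L(1+1/m)\ge1+1/(2m)$. Therefore
$$\lambda_h\le\frac1{2m},\qquad \bar\lambda_j=\frac1{2m}\quad(j<m^2),\qquad \lambda_{M-1}\le\frac{e^{-m/3}}{2m}.$$
Under $\psi$, the level is a sum of $m$ independent signs and is independent of the tag. Denote its law by $\mathrm{bin}$. Irregular states have $|w|\ge m/2$, so their mass is at most $2e^{-m/8}$.

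*Coverage.* The stage is uniform at every time. Condition on it and on the history before the most recent reset, counting time zero as a reset. At the reset the registers are uniform. After it, under the ideal kernel, $\bar b$ stays constant whatever the policy does.

For even $w,w'\in[-m/2,m/2]$ with $|w-w'|\le2$, we have $\mathrm{bin}(w)\le3\,\mathrm{bin}(w')$. For large $m$, also $2e^{-m/8}\le\mathrm{bin}(2)\le\mathrm{bin}(0)$. Thus, for any regular target state with level $w'$ and tag $z'$,
$$\Pr(\bar b=w'-z')\le4\,\mathrm{bin}(w').$$
Given the past and the new label, the two registers are independent. Relative to uniform, $y'$ has density at most $4/\mathrm{bin}(w')$ by Lemma EC.3(ii) and (iv), and $u'$ has density at most $5$. The state therefore has density at most $80$. At most $M$ transitions have occurred since the reset, so replacing the ideal kernel adds at most $M2^{-d-2H}\le\psi(s)$ to each probability. Hence $C=100$ suffices.

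*Approximation.* With stages taken modulo $M$, define $g_h$ by
$$g_h=\gamma g_{h+1}+\gamma\lambda_{h+1}\mathbb 1\{h\text{ ends a block and }h<M-1\}.$$
Then $0\le g_h\le1/(2m(1-\gamma^L))\le5$. Let
$$f(h,y,u)=\lambda_hw+\mu g_h.$$

We compute $Tf$ under the ideal kernel. In case 1, the smallest attainable $z'$ is $z$, and $\lambda_h=\gamma\lambda_{h+1}$. So $Tf=\lambda_h(\bar b+z)+\mu g_h$. In case 2, we have $\lambda_h=\gamma(1+\kappa_j)\lambda_{h+1}$, and again
$$Tf=\lambda_hz+\gamma\lambda_{h+1}(\bar b+\mu+\kappa_j\bar b)+\gamma\mu g_{h+1}=\lambda_h(\bar b+z)+\mu g_h.$$
In both cases, $f-Tf=\lambda_h(b-\bar b)$. This is zero at regular states and has magnitude at most one elsewhere. In case 3, the reset level has mean zero, so $|f-Tf|=\lambda_h|b|\le e^{-m/3}$.

Including the kernel and rounding errors, $\|f-Tf\|_1\le3e^{-m/8}$. Lemma EC.1(ii) gives $\|V^*-f\|_1\le300He^{-m/8}\le\zeta$.

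*Fourier weight.* The sign given by the top bit on $\mathbb Z_q$ has mean zero. Its Fourier coefficient at $l\ne0$ has magnitude at most $1/\min(l,q-l)$, so its total weight is $O(\log q)$. The indicator of a stage is an average of $M$ complex exponentials of the stage bits. By Lemma EC.3(iii), and after taking real parts, $f$ is a cosine mixture of weight $O(M\log q)=O(H^{5/2})\le H^3$.

*Optimal costs.* Let $\bar g$ be the average of $g_h$. If $h$ lies in one of the first $m^2-m$ blocks, each of the next $m$ blocks contributes at least $\gamma^{(m+1)L}/(2m)$ to $g_h$. Since $\gamma^{(m+1)L}\ge3/4-o(1)$, we get $\bar g\ge3/16-o(1)$. Part (i) follows from $\mathbb Ef=\mu\bar g$.

For $\mathcal M_\varnothing$, the same calculation shows that $\lambda_hz+g_h$ solves the ideal Bellman equation in cases 1 and 2. In case 3 its residual is at most $2^{-H}$, by balance. It is therefore within $O(H2^{-H})$ of the value function at every state. This proves (ii). ∎

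### EC.3.3 Indistinguishability

We now modify the program inside the outer $\mathcal O$. Call a modification *free* if, on every input, it changes the output law by at most $2^{-R}$ in total variation. By Fact EC.1, a free modification changes the model only up to $\approx$.

The first lemma lets the register $u$ carry a hidden message in place of its label.

**Lemma EC.4 (Hidden messages).** *Fix a stage. Suppose its label key is used only to read labels and in calls $\mathsf{Sample}(\Lambda(\nu))$, where the program first computes $\nu\in\{0,1\}^{L+2}$ and $\Lambda$ is a fixed circuit. Up to $\approx$, one may make both of the following changes.*

*(i) Each call encrypts $\nu$ under a fresh real key to obtain $x$, and returns $(x,\xi_x)$. It returns zeros if encryption fails.*

*(ii) The label of $(x,\xi)$ is $\Lambda(\mathsf{Dec}(x))$ if $\xi=\xi_x$, and $F'_{K_x}(\xi)$ otherwise.*

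*Here $\xi_x$ is a portion of $F_K(x)$. In particular, the calls no longer evaluate $\Lambda$.*

*Proof.* Let $t_x$ be a further portion of $F_K(x)$. In each call, replace the uniform pair $(x,t)$ by $(x,t\oplus t_x)$, where $(x,t)$ is now an encryption of $\nu$ under a lossy key. This is free by Lemma EC.3(i). Then switch to a real public key, which is allowed because no secret key is in use.

By Lemma EC.3(ii), the selected candidate is now a function of $x$. Define two randomized circuits with input $x$, writing $\sigma=\Lambda(\mathsf{Dec}(x))$.

- $R_0$ draws a key $K'$ and a uniform string $t'$. It selects $\xi^*$ from the list $\mathsf{Seed}(x)\oplus t'$ as $\mathsf{Sample}(\sigma)$ would, using $F'_{K'}$. It outputs $\xi^*$ and $\mathrm{iO}(F'_{K'})$.
- $R_1$ draws $K'$ and a uniform $\xi^*$. It outputs $\xi^*$ and the obfuscation of $F'_{K'}$ with its value at $\xi^*$ replaced by $\sigma$.

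Fix $x$. In $R_0$ the list is uniform. By balance, $(K',\xi^*)$ is within $O(2^{-n_2/4}+2^{-3(d+H)})$ of an independent pair conditioned on $F'_{K'}(\xi^*)=\sigma$. Under this condition, $F'_{K'}$ has the same function as the circuit that uses the key punctured at $\xi^*$ and outputs $\sigma$ there. We may obfuscate that circuit instead.

Given $\xi^*$ and the punctured key, the conditioning event is indistinguishable from an independent event of probability $1/4$. Removing the condition thus costs a constant times the puncturing advantage. The resulting circuit has the same function as the one in $R_1$. With our security margins, $R_0(x)$ and $R_1(x)$ are $2^{n_1+3H}$-indistinguishable.

The program uses $K$ only to obtain the selected candidate and the label function at $x$. Both are supplied by $\mathcal O(R_0)$ built with key $K$, so rewriting the program to call that circuit is free. By Fact EC.1, replace it by $\mathcal O(R_1)$. Rewriting once more in terms of the underlying key is free and gives (i) and (ii). ∎

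**Lemma EC.5 (Removing a rebate).** *Consider a block $j\ge1$ whose labels affect only the subsequent tags in that block and its final cost. Replacing the tag that enters the block by $+1$ changes the acceptance probability of any circuit of size $2^{\alpha L/2}$ by at most $2^{-\alpha(L-1)}+2^{-(L-1)}+O(L2^{-H})$.*

*Proof.* Number the stages of the block $1,\dots,L$. Draw a uniform $r^*\in\{0,1\}^{L-1}$ and put $r_L^*=0$. A flag bit marks each message at stage $i$ as *plain* or *tracked*. A plain message stores a label, which $\Lambda_i$ returns. A tracked message stores bits $(e_1,\dots,e_{i-1},\rho)$, and $\Lambda_i$ returns the label with
$$z=-1\iff(e_1,\dots,e_{i-1})=(r_1^*,\dots,r^*_{i-1}),\qquad r=\rho\oplus r_i^*.$$

First rewrite the entry into the block. If the entering tag is $-1$, form a tracked message $\nu$ with a fresh $\rho$. Otherwise form a plain message holding the new label. Then call $\mathsf{Sample}(\Lambda_1(\nu))$. The label has the same law as before, so this is free. Apply Lemma EC.4 at stage 1.

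Suppose the lemma has been applied at stage $i<L$. Call a state tracked if $\xi=\xi_x$ and $\mathsf{Dec}(x)$ is tracked. At such a state, under action $a$, form the tracked message
$$\nu'=(e_1,\dots,e_{i-1},\,a\oplus\rho,\,\rho'),$$
with a fresh bit $\rho'$. At every other state, compute the next label as before and store it in a plain message $\nu'$. In both cases call $\mathsf{Sample}(\Lambda_{i+1}(\nu'))$. Because $a=r$ exactly when $a\oplus\rho=r_i^*$, this is free. Forming $\nu'$ does not use $r^*$. Apply Lemma EC.4 at stage $i+1$.

After $L$ applications, the program uses $r^*$ in one place. At a tracked state of stage $L$, it grants the rebate if $(e_1,\dots,e_{L-1})=r^*$. By injectivity, it is free to write this test as $\mathsf{PRG}(e_1,\dots,e_{L-1})=Y$, with $Y=\mathsf{PRG}(r^*)$. Replace $Y$ by a uniform string, at cost $2^{-\alpha(L-1)}$. Except with probability $2^{-(L-1)}$, the test now always fails and can be deleted freely.

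Now start from the program whose entering tag is always $+1$. Let it also draw the original tag, solely to decide whether the first message is tracked. Repeat the argument with $\Lambda_i$ returning $(+1,\rho)$ on tracked messages. Every rewriting is again free, and we reach the same final program, with the test already absent. ∎

**Proof of Proposition 4.** We process the blocks from last to first. On reaching block $j$, every later block has entering tag $+1$ and uniformly generated registers $y$.

The level at the last stage of block $j$ then affects no output. This is also true for the last block, by case 3. Deleting the secret key of that stage is therefore free. Switch its public key to a lossy one, and then, freely, replace its encryptions by uniform strings. The level at the preceding stage of the block now affects no output, so we can repeat these steps back to the first stage of the block.

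If $j\ge1$, the hypothesis of Lemma EC.5 now holds, and we replace the entering tag by $+1$. After block $0$, the program is that of $\mathcal M_\varnothing$. There are polynomially many steps, and $L=\Omega(\sqrt H)$. The total advantage is thus below $2^{-\alpha L/2}$ for large $H$. ∎

**Proof of Theorem 2.** Let the family consist of the outcomes of $\mathcal M_0$ and $\mathcal M_{1/2}$ that satisfy Proposition 3(i). Since $\zeta\le1/H$, we have $L=\Omega(H/\log(1/\zeta))$. Stop any algorithm that exceeds its time bound. For small $c_0$, each test below has circuit size at most $2^{\alpha L/2}$.

(i) Given a model, simulate the planner for $H^2$ steps, obtaining a discounted cost $X\in[-H,H]$. Accept with probability $(X+H)/(2H)$. Truncation changes the expected cost by at most $He^{-H}$. By Proposition 4, the planner's average costs on $\mathcal M_0$ and $\mathcal M_\varnothing$ differ by $o(1)$. On the latter, every policy costs at least $\bar g-o(1)$. On the former, the optimal cost is $o(1)$. Exceptional outcomes contribute $o(1)$ to these averages. So some model in the family has loss at least $3/16-o(1)>1/25$.

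(ii) The optimal costs of $\mathcal M_0$ and $\mathcal M_{1/2}$ differ by at least $3/32-o(1)>2/25$. Comparing the estimate with $\bar g/4$ would distinguish them with advantage $1/3-o(1)$. This contradicts Proposition 4. ∎

**Proof of Corollary 1.** Proposition 1(i) with $N=4H^{12}$ gives the small basis. Suppose an algorithm as described existed. Run it $H$ times and pool the outputs, so that the pooled basis is adequate except with probability $2^{-H}$. Apply Proposition 1(ii) with $\eta=H^{-3}$ and weight bound $\tau$. This gives a planner with loss $O(1/H)$ and time $\mathrm{poly}(\tau,H)$. For small $c_1$, it contradicts Theorem 2(i). ∎
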